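# Optimal oracle inequalities for reward tail-guided search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model can spend a test-time budget $N$ on generating intermediate states and resampling the most promising one. Under Gaussian reward tails, Li, Qian and Mou proved that their Scaling-Law Guided search comes within $O(\log N/\sqrt m)$ of a full-information oracle with budget $N/2m$. We reduce this error to $O(\sqrt{\log N/m})$ under weaker assumptions and prove a matching lower bound for all adaptive algorithms. We also settle every intermediate level of adaptivity: with $r$ rounds of interaction, the optimal error carries an extra factor, the square root of the $(r-1)$-fold iterated logarithm of $N$. It follows that matching the oracle costs a factor $\Theta((\log N/\log\log N)^2)$ in compute. Finally, we consider an oracle with the same budget, when the best of $N$ state means grows regularly as $(\log N)^\gamma$. There we improve the exponent of $1/\log N$ in the regret from $\min\{1-\gamma,1/2\}$ to $\max\{1-\gamma,1/2\}$. For Gaussian rewards with a common variance this rate is optimal, and so is its leading constant when $\gamma\ne1/2$.

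## 1 Introduction

Sampling many responses and keeping the one with the highest reward, known as best-of-$N$ (BoN), is the simplest way to turn inference compute into quality. It ignores the fact that some partial responses have much better continuations than others. Li, Qian and Mou [1] exploit this with Scaling-Law Guided (SLG) search. SLG draws $m$ responses from each of $\lfloor N/2m\rfloor$ intermediate states, extrapolates each reward tail, and gives the remaining budget to the state with the best forecast. Their main result [1, Theorem 2] compares its expected reward with that of a full-information oracle $\mathcal A^*$:

$$V_N(\mathcal A_{\rm SLG})\ \ge\ V_{\lfloor N/2m\rfloor}(\mathcal A^*)-C\,\frac{\log N}{\sqrt m}\qquad(m\ge C\log N).\tag{1}$$

This guarantee leaves open how much of the loss belongs to the algorithm and how much to the problem. We answer that question. Our contributions are the following.

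- A staged search whose error in (1) is smaller by a factor $\sqrt{\log N}$. It uses $O(\log^*N)$ rounds, and three rounds already give the improvement up to a factor $\sqrt{\log\log N}$ (Theorem 1).
- A matching lower bound for every number of rounds, with constants independent of that number (Theorem 2). This also determines the smallest $m$ for which the error can be removed altogether (Corollary 1).
- A three-round search with a faster regret rate against the oracle of the same budget, and a lower bound that matches it (Theorems 3 and 4).

The first two contributions give these optimal orders.

| Rounds | Estimation error | Smallest $m$ with no loss |
|---|---|---|
| 2 | $\log N/\sqrt m$, as in (1) | $(\log N)^3/(\log\log N)^2$ |
| 3 | $\sqrt{\log N\,\log\log N/m}$ | $(\log N)^2/\log\log N$ |
| unrestricted | $\sqrt{\log N/m}$ | $(\log N/\log\log N)^2$ |

Section 2 describes the model and Section 3 the predictor. Section 4 contains the algorithms and main results, and Section 5 lists what remains open. All proofs are in the appendices.

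**Notation.** We write $\phi,\Phi$ for the standard normal density and distribution function, and $E(n)$ for the expected maximum of $n$ independent standard normals. We abbreviate $\ell=\log N$. For a sequence $(X_i)$, put $X_k^*=\max_{i\le k}X_i$. The iterated logarithms are $L_0(x)=x$, $L_{j+1}(x)=\max\{1,\log L_j(x)\}$ and $L_\infty=1$. The least $j$ with $L_j(x)=1$ is $\log^*x$.

### 1.1 Related work

**Test-time search.** The model, the oracle and the idea of ranking states by extrapolated tails come from [1]. To our knowledge, (1) and [1, Corollary 2] are the best previous guarantees in this model. The same authors apply tail extrapolation to post-training in [2]. He et al. [3] analyze beam search in a different model.

**Elimination with few rounds.** Median elimination [4] removes the union-bound logarithm from best-arm identification. Tower-shaped elimination schedules, and the resulting iterated logarithms, appear in Agarwal et al. [5] and Jin et al. [6]. Our schedule is of this kind. The lower bound of [5] concerns a fixed set of coins and loses a factor $r^4$. Malloy, Tang and Nowak [7] prove sequential and non-adaptive lower bounds for finding a rare type in a two-type population, and our hard instance has that form. These bounds concern naming a good arm. Here an algorithm need not name any state and may spread its budget over many, so a separate argument is needed.

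**Extreme bandits.** Maximizing the largest single reward is the extreme bandit problem [8, 9], usually studied with a fixed set of arms. Simple regret with infinitely many arms [10] concerns the mean of one recommended arm. In our problem, opening arms and resampling them compete for the same budget. Theorems 3 and 4 quantify that competition.

## 2 Problem setup

**States and values.** A prompt generates i.i.d. intermediate states $s$, whose law we call the *reservoir*. Responses completed from $s$ have i.i.d. rewards $R_s\sim F_s$. The value $V_n(s)$ is the expected maximum of $n$ such rewards.

**Search algorithms.** As in SLG, one unit of budget buys one scored response, from either a new state or a state opened earlier, and states are assessed only through their rewards. An algorithm has *$r$ rounds* if it issues its requests in at most $r$ batches, each chosen from the results of earlier batches. The case $r=\infty$ means no restriction. SLG has two rounds. We write $V_N(\mathcal A)$ for the expected largest reward that $\mathcal A$ sees with budget $N$.

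**The oracle.** With budget $K$, the oracle of [1] inspects $K$ states for free and samples the best one $K$ times:

$$V_K(\mathcal A^*)=\mathbb E\max_{i\le K}V_K(s_i).$$

## 3 Predicting scaling laws from two quantiles

### 3.1 Tail assumption

**Assumption 1.** There are constants $\alpha\in(0,1/2]$, $0<\sigma_{\min}\le\sigma_{\max}$ and $B$ such that almost every state has parameters $\mu(s)\in\mathbb R$ and $\sigma(s)\in[\sigma_{\min},\sigma_{\max}]$ with

$$F_s^{-1}(u)=\mu(s)+\sigma(s)\Phi^{-1}(u)\quad(1-\alpha<u<1),\qquad \mathbb E\big[|R_s-\mu(s)|\,\big|\,s\big]\le B .$$

Moreover, $\mathbb E\mu(s)^2<\infty$.

This is weaker than [1, Assumption 2], which has the same Gaussian tail but requires $\mathbb E[R_s^2\mid s]\le C_R$ for all $s$. That requirement gives $|\int_{1-\alpha}^1F_s^{-1}|\le\sqrt{\alpha C_R}$, so $|\mu(s)|$ is uniformly bounded and a constant $B$ exists. Assumption 1 also allows unbounded means, such as Gaussian ones. Unless stated otherwise, $c,C>0$ depend only on $(\alpha,\sigma_{\min},\sigma_{\max},B)$.

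### 3.2 Moment bounds for the predictor

Put $v_n(s)=\mu(s)+\sigma(s)E(n)$. This differs from $V_n(s)$ by an exponentially small amount (Lemma 1). Let $u_1=1-\alpha/2$, $u_2=1-\alpha/4$ and $z_j=\Phi^{-1}(u_j)$. Given $m$ rewards from $s$, let $\hat Q_j$ be the $\lceil u_jm\rceil$-th smallest, and set

$$\hat V_n(s)=\hat Q_1+\frac{\hat Q_2-\hat Q_1}{z_2-z_1}\,\big(E(n)-z_1\big).\tag{2}$$

**Proposition 1.** *Under Assumption 1, for a fixed state $s$ and all $n\ge2$, $p\ge1$ and $m\ge16p/\alpha$,*

$$\|\hat V_n(s)-v_n(s)\|_{L^p}\le C\sqrt{p\log n/m}.$$

The proof is in Appendix A. The rate is that of [1, Theorem 1]. The moment form lets us bound expected losses without any dependence on the law of $\mu$.

## 4 Optimal tail-guided search

### 4.1 Staged search algorithm

SLG needs all of its forecasts to be accurate at once. An algorithm that keeps a shortlist needs only two accurate forecasts: that of the best state, and that of some state on the shortlist. The algorithm below starts with the sampling phase of SLG and then shrinks the shortlist rapidly.

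> **Algorithm 1: staged search $\mathcal A_{r,m}$ with budget $N$.**
>
> 1. Set $K=\lfloor N/2m\rfloor$, $n=\lceil N/3\rceil$, $w_0=L_{r-1}(K)$ and $w_{j+1}=e^{w_j}$.
> 2. Set $K_0=K$ and $m_0=m$. For $j\ge1$, set $K_j=\lceil K/w_j^4\rceil$ and $m_j=\lfloor mw_j^2\rfloor$.
> 3. Start with $K$ new states. For $j=0,1,\dots$, while $K_j>1$: draw $m_j$ fresh rewards from each surviving state, compute (2) from them, and keep the $K_{j+1}$ states with the largest $\hat V_n$.
> 4. Spend the remaining budget on the last survivor $\hat s$, and return the best response seen.

The only model parameter that the algorithm uses is $\alpha$.

### 4.2 Theoretical results

#### 4.2.1 Regret against a smaller oracle

**Theorem 1.** *Let Assumption 1 hold, let $r\in\{2,3,\dots,\infty\}$, and let $m$ be an integer with $16L_{r-1}(N)/\alpha\le m\le N/2$. Algorithm 1 respects the budget, uses at most $\min\{r,\log^*N+1\}$ rounds, and satisfies*

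$$V_N(\mathcal A_{r,m})\ \ge\ V_{\lfloor N/2m\rfloor}(\mathcal A^*)-C\sqrt{\frac{L_{r-1}(N)\log N}{m}}+c\,\frac{\log m}{\sqrt{\log N}} .$$

The proof is in Appendix B. For $r=2$ we recover the rate in (1). For $r=\infty$ the error is $C\sqrt{\log N/m}$, and $m$ may be a constant. The positive term arises because the algorithm resamples its chosen state more often than the smaller oracle does. The next theorem shows that the inequality is optimal up to the values of its two constants.

**Theorem 2.** *Suppose $\sigma_{\min}<\sigma_{\max}\le B$. For all $N\ge C$, $r\in\{2,3,\dots,\infty\}$ and integers $1\le m\le N/2$, there is a reservoir satisfying Assumption 1, with centered Gaussian rewards, on which every $r$-round algorithm has*

$$V_N(\mathcal A)\ \le\ V_{\lfloor N/2m\rfloor}(\mathcal A^*)-c\sqrt{\min\Big\{1,\frac{L_{r-1}(N)}m\Big\}\log N}+C\,\frac{\log(2m)}{\sqrt{\log N}} .$$

*This holds even if the algorithm knows the reservoir.*

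The proof is in Appendix C. The hard reservoirs also satisfy [1, Assumption 2] with $C_R=\sigma_{\max}^2$.

Let $m_r^*(N)$ be the least $m$ for which some $r$-round algorithm has $V_N(\mathcal A)\ge V_{\lfloor N/2m\rfloor}(\mathcal A^*)$ on every reservoir satisfying Assumption 1. This is the price, in compute, of not knowing the reward distributions.

**Corollary 1.** *If $\sigma_{\min}<\sigma_{\max}\le B$, then for $N\ge C$, uniformly in $r$,*

$$m_r^*(N)\asymp L_{r-1}(N)\Big(\frac{\log N}{\log\log N}\Big)^2 .$$

The proof is in Appendix C.3.

#### 4.2.2 Regret at the same budget

Write ${\rm Reg}_N(\mathcal A)=V_N(\mathcal A^*)-V_N(\mathcal A)$. By Theorem 2 with $m=1$, this does not vanish in the worst case. We therefore fix a regular reservoir and let $N\to\infty$. Here and in Appendices D and E, constants may depend on the reservoir.

Let $q(t)$ be the $(1-e^{-t})$-quantile of $\mu$, and let ${\rm me}(x)=\mathbb E[\mu-x\mid\mu>x]$ be its mean excess function.

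**Assumption 2.**

1. $\mu(s)$ and $\sigma(s)$ are independent.
2. For some $\nu>0$ and all small $\epsilon>0$, $\mathbb P(\sigma(s)\ge\sigma_{\max}-\epsilon)\ge\epsilon^\nu$.
3. For some $a_0,\gamma>0$ and $\theta\in[0,1)$, as $t\to\infty$, we have $q(t)\ge ct^\gamma$ and $\sup_{x\ge q(t)}{\rm me}(x)\le(a_0+o(1))t^{-\theta}$.

The proof of [1, Corollary 2] uses conditions 1 and 2 together with

$$\mathbb E\mu^*_k=\mu_0+C_\mu(\log k)^\gamma+O\big((\log k)^{-\beta}\big),\qquad C_\mu,\beta>0,\quad\gamma\in(0,1),\tag{3}$$

and gives

$${\rm Reg}_N(\mathcal A_{\rm SLG})=O\Big(\frac{\log\log N}{(\log N)^{\min\{\beta,\,1-\gamma,\,1/2\}}}\Big).\tag{4}$$

Lemma 4 shows that (3) implies condition 3 with $\theta=\min\{\beta,1-\gamma\}$.

Under Assumption 2, the best states lie so far above typical ones that one reward suffices to shortlist them. The experiments of [1] use a greedy pilot phase of this kind as a heuristic for small budgets.

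> **Algorithm 2: pilot search $\mathcal P_\eta$ with budget $N$.**
>
> 1. Draw one reward from each of $\lceil\eta N\rceil$ new states. Keep the $\lceil N/\ell^7\rceil$ states with the highest rewards.
> 2. Draw $\lceil\ell^4\rceil$ fresh rewards from each kept state. Let $\hat s$ maximize $\hat V_N$.
> 3. Spend the remaining budget on $\hat s$, and return the best response seen.

Two scales govern its regret. They measure the gain from opening more states and the gain from more resampling:

$$a=\frac{a_0}{(\log N)^\theta},\qquad b=\frac{\sigma_{\max}}{\sqrt{2\log N}} .$$

**Theorem 3.** *Under Assumptions 1 and 2, uniformly over $\eta\in[1/\ell,1-1/\ell]$,*

$${\rm Reg}_N(\mathcal P_\eta)\le(1+o(1))\Big[a\log\frac1\eta+b\log\frac1{1-\eta}\Big]+O\big(\ell^{-\theta-\gamma}+\ell^{-1}\big).$$

The proof is in Appendix D. The untuned choice $\eta=1/2$ already removes the factor $\log\log N$ from (4), for all $\beta$ and $\gamma$. The bracket is smallest at $\eta=a/(a+b)$, where it equals

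$$H_N=a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big).$$

If $\theta=1/2$, then $H_N\asymp(\log N)^{-1/2}$. Otherwise

$$H_N=(1+o(1))\,\big|\theta-\tfrac12\big|\,\min\{a,b\}\,\log\log N\ \asymp\ \frac{\log\log N}{(\log N)^{\max\{\theta,1/2\}}}.$$

So under (3) with $\beta\ge1-\gamma$, the exponent $\min\{1-\gamma,1/2\}$ in (4) becomes $\max\{1-\gamma,1/2\}$. The next result shows that $H_N$ is the true regret on each reservoir of a natural class.

**Theorem 4.** *Let $R_s\sim\mathcal N(\mu(s),\sigma_{\max}^2)$ with $\mathbb E\mu^2<\infty$. Suppose that $q$ is continuously differentiable for large $t$, with $q'(t)=(a_0+o(1))t^{-\theta}$ for some $a_0>0$ and $\theta\in[0,1)$. Then*

$$\inf_{\mathcal A}{\rm Reg}_N(\mathcal A)=(1+o(1))H_N\qquad\text{if }\theta\ne\tfrac12,$$

$$\tfrac15H_N\le\inf_{\mathcal A}{\rm Reg}_N(\mathcal A)\le(1+o(1))H_N\qquad\text{if }\theta=\tfrac12\text{ and }N\text{ is large}.$$

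*The infimum is over all adaptive algorithms, including those that know the reservoir. Algorithm 2 with $\eta=a/(a+b)$ attains the upper bounds.*

The proof is in Appendix E.

#### 4.2.3 Consequence for the best-of-$N$ comparison

The Gaussian example of [1] has $\mu\sim\mathcal N(\mu_0,\sigma_0^2)$ and $\sigma\equiv\sigma_1$. It satisfies Theorem 4 with $\theta=1/2$ and $a_0=\sigma_0/\sqrt2$. Hence

$$\sup_{\mathcal A}V_N(\mathcal A)=\mu_0+(\sigma_0+\sigma_1)E(N)-\Theta\big((\log N)^{-1/2}\big).$$

BoN with budget $N'$ earns $\mu_0+\sqrt{\sigma_0^2+\sigma_1^2}\,E(N')$. To match the optimal search it therefore needs

$$N'=N^{(\sigma_0+\sigma_1)^2/(\sigma_0^2+\sigma_1^2)+o(1)}.$$

For $\sigma_0=\sigma_1$ this is $N^{2+o(1)}$, while [1, Corollary 1] states $N^{9/8}$. That the larger exponent is attainable can also be extracted from the calculation behind [1, Proposition 1]. Theorem 4 shows that no algorithm exceeds it.

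## 5 Discussion

The rate in (1) is the right one for two rounds, and further rounds improve it by a factor of up to $\sqrt{\log N}$. On the regular reservoirs of Theorem 4, estimation does not affect the order of the regret, which comes from dividing the budget between opening states and resampling them.

We have not determined the constants in Corollary 1 or the constant in Theorem 4 at $\theta=1/2$. The best $\eta$ in Algorithm 2 depends on $a/b$, and it would be useful to learn it from the pilot rewards. Our results are theoretical, and the schedules were chosen for short proofs rather than for practical budgets.

## Appendix A. Preliminaries and proof of Proposition 1

For i.i.d. standard normals $Z_i$ we use these standard facts: $E(n)\le\sqrt{2\log n}$, $E(n)\sim\sqrt{2\log n}$, and ${\rm Var}(Z_n^*)\le1$.

**Lemma 1.**

(a) *Under Assumption 1, $|V_n(s)-v_n(s)|\le\rho_n:=(B+\sigma_{\max})\,n(1-\alpha)^{n-1}$.*

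(b) *The increments $E(k+1)-E(k)$ are positive and equal $(1+o(1))/(k\sqrt{2\log k})$.*

*Proof.* (a) The difference equals $\int_0^{1-\alpha}\big(F_s^{-1}(u)-\mu-\sigma\Phi^{-1}(u)\big)\,nu^{n-1}du$. Bound $u^{n-1}$ by $(1-\alpha)^{n-1}$.

(b) With the Mills ratio $M=(1-\Phi)/\phi$,

$$E(k+1)-E(k)=\int\Phi^k(1-\Phi)\,dz=\frac{\mathbb EM(Z^*_{k+1})}{k+1}.$$

The region $z\le\sqrt{\log k}$ contributes at most $\Phi(\sqrt{\log k})^{k-1}\int\Phi(1-\Phi)=o(k^{-2})$. Elsewhere $\sqrt{2\log k}\,M(z)\le\sqrt2$. Since $zM(z)\to1$ and $Z_{k+1}^*/\sqrt{2\log k}\to1$ in probability, bounded convergence gives the claim. ∎

*Proof of Proposition 1.* Fix $u\in\{u_1,u_2\}$. The corresponding order statistic can be written $\hat Q=F_s^{-1}(U)$, where $U$ is the $\lceil um\rceil$-th smallest of $m$ uniform variables. Hoeffding's inequality gives $\mathbb P(|U-u|>x)\le2e^{-2mx^2}$, so $\|U-u\|_p\le C\sqrt{p/m}$.

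On the event $G=\{|U-u|\le\alpha/8\}$, both $U$ and $u$ lie in $[1-5\alpha/8,1-\alpha/8]$, where $F_s^{-1}$ is $C$-Lipschitz. Thus

$$\|(\hat Q-F_s^{-1}(u))1_G\|_p\le C\sqrt{p/m}.$$

If $|\hat Q-\mu|>x$, then at least $j=\lceil\alpha m/4\rceil\ge4p$ of the rewards satisfy $|R-\mu|>x$. By Markov's inequality this has probability at most $\binom mj(B/x)^j\le(4eB/(\alpha x))^j$. So $\mathbb P(|\hat Q-\mu|>4eBy/\alpha)\le y^{-4p}$ for $y\ge1$, and integration gives $\|\hat Q-\mu\|_{2p}\le8eB/\alpha$. Also $|F_s^{-1}(u)-\mu|\le C$. By Cauchy–Schwarz,

$$\|(\hat Q-F_s^{-1}(u))1_{G^c}\|_p\le C\,\mathbb P(G^c)^{1/(2p)}\le Ce^{-m\alpha^2/(64p)}\le C\sqrt{p/m}.$$

Finally, (2) is linear in $(\hat Q_1,\hat Q_2)$ with coefficients bounded by $C\sqrt{\log n}$, and it equals $v_n(s)$ at the true quantiles. ∎

## Appendix B. Proof of Theorem 1

We first bound the loss in a single elimination step.

**Lemma 2.** *Let $v_1,\dots,v_K$ be fixed numbers, estimated with errors $e_i$ satisfying $\|e_i\|_p\le\epsilon$ for some $p\ge1$. Let $I$ index the $k$ largest estimates. Then*

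$$\mathbb E\Big[\max_{i\le K}v_i-\max_{i\in I}v_i\Big]\le\big(1+(K/k)^{1/p}\big)\epsilon .$$

*Proof.* Fix a maximizer $i^*$. If $i^*\notin I$, then $v_{i^*}-v_j\le|e_{i^*}|+|e_j|$ for every $j\in I$. In all cases, therefore, the loss is at most

$$|e_{i^*}|+\min_{j\in I}|e_j|\le|e_{i^*}|+\Big(\frac1k\sum_{i\le K}|e_i|^p\Big)^{1/p}.$$

Take expectations and apply Jensen's inequality. ∎

*Proof of Theorem 1.*

**Rounds.** For finite $r$, the inequality $e^{L_{i+1}}\ge L_i$ gives $w_{r-1}\ge K$, so $K_{r-1}=1$. For any $r$, since $w_0\ge1$, the same inequality gives $K_j=1$ at $j=\log^*N$. Step 4 adds one round.

**Budget.** We have $w_j\ge e^j$. If $j\ge1$ and $K_j>1$, then $K_j\le2K/w_j^4$. So step 3 costs at most

$$Km\Big(1+2\sum_{j\ge1}e^{-2j}\Big)<\tfrac43Km\le\tfrac23N .$$

At least $n$ units remain, and hence $V_N(\mathcal A_{r,m})\ge\mathbb EV_n(\hat s)\ge\mathbb Ev_n(\hat s)-\rho_n$.

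**Elimination loss.** Condition on the states and on everything before stage $j$, and take $p=w_j$. The hypothesis on $m$ gives $m_0\ge16w_0/\alpha$. For $j\ge1$ we have $m_j\ge mw_j^2/2\ge16w_j/\alpha$. So Proposition 1 applies. Also $K_j/K_{j+1}\le w_{j+1}^4=e^{4p}$. By Lemma 2, the best surviving value of $v_n$ drops in expectation by at most $C\sqrt{w_j\ell/m_j}$. Summing over stages,

$$\mathbb E\max_{i\le K}v_n(s_i)-\mathbb Ev_n(\hat s)\le C\sqrt{\frac\ell m}\Big(\sqrt{w_0}+\sum_{j\ge1}\sqrt{2/w_j}\Big)\le C\sqrt{\frac{L_{r-1}(N)\,\ell}m}.$$

**Comparison with the oracle.** Let $K'=\max\{K,\lceil\sqrt N\rceil\}$. Since $m\ge32$ and $N\ge2m$, we have $n/K'\ge\min\{2m/3,\,8\sqrt N/27\}\ge m^{1/5}$. Summing Lemma 1(b) gives $E(n)-E(K')\ge c\log m/\sqrt\ell$. Thus every state satisfies

$$V_K(s)\le V_{K'}(s)\le v_{K'}(s)+\rho_{K'}\le v_n(s)-c\,\frac{\log m}{\sqrt\ell}+\rho_{K'}.$$

Take the maximum over the $K$ states and combine the three bounds. The remainder $\rho_n+\rho_{K'}\le C/\sqrt N$ is absorbed into the elimination loss. ∎

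## Appendix C. Proofs of Theorem 2 and Corollary 1

### C.1 An inequality for batched tests

A *test* draws a bounded number $T$ of i.i.d. observations from $P_0$ or $P_1$, in batches of adaptively chosen sizes, possibly zero. It may use independent auxiliary randomness. At the end it decides whether an event $A$ occurs. The proof below is a backward induction on the likelihood ratio, in the tradition of [12].

**Lemma 3.** *Let $P_0,P_1$ be equivalent laws such that ${\rm KL}(P_0\|P_1)\le\kappa$ and $\mathbb E_0(dP_1/dP_0)^2\le e^\kappa$. For every $N\ge16$ and $d\in\{1,2,\dots,\infty\}$, every test with at most $d$ batches satisfies*

$$\mathbb P_1(A)\le\frac{16\kappa}{L_d(N)}\,\mathbb E_0T+N^{1/4}\,\mathbb P_0(A).$$

*Proof.* Write $L_j=L_j(N)$.

**Case $L_d<8$.** By [11, Lemma 1], ${\rm KL}(P_0\|P_1)\,\mathbb E_0T\ge{\rm kl}(\mathbb P_0(A),\mathbb P_1(A))$, where kl is the binary relative entropy. Since ${\rm kl}(x,y)\ge(\sqrt x-\sqrt y)^2$, we get $\mathbb P_1(A)\le2\kappa\mathbb E_0T+2\mathbb P_0(A)$. This implies the claim.

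**Case $L_d\ge8$.** Here $d$ is finite. Let $g(y)=e^{2y}$, with $d$-fold iterate $g^{(d)}$. We prove by induction on $d$ that every $d$-batch test satisfies

$$y\,\mathbb P_1(A)-\kappa\,\mathbb E_0T-g^{(d)}(y)\,\mathbb P_0(A)\le0\qquad\text{for all }y>0.\tag{5}$$

For $d=0$ we have $\mathbb P_1(A)=\mathbb P_0(A)$, and (5) holds.

For $d\ge1$, condition on the auxiliary randomness. Let the first batch have size $t$ and likelihood ratio $\Lambda$. Given this batch, the remainder is a test with $d-1$ batches, whose quantities we mark with primes. The induction hypothesis at $g(y)$ gives

$$y\Lambda\,\mathbb P_1'(A)-\kappa\,\mathbb E_0'T'-g^{(d)}(y)\,\mathbb P_0'(A)\le(y\Lambda-g(y))_+ .$$

Averaging under $\mathbb P_0$, the left side of (5) is at most $\mathbb E_0(y\Lambda-g(y))_+-\kappa t$.

If $\kappa t\ge y$, this is nonpositive because $\mathbb E_0\Lambda=1$. If $\kappa t<y$, use $(u-w)_+\le u^2/(4w)$ with $u=y(\Lambda-1)$ and $w=g(y)-y\ge y^2e^y/4$. This gives

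$$\mathbb E_0(y\Lambda-g(y))_+\le e^{-y}\,{\rm Var}_0\Lambda\le e^{-y}(e^{\kappa t}-1)\le\kappa t,$$

which proves (5).

Now take $y=L_d/8\ge1$. For $1\le j\le d$ we have $L_{j-1}=e^{L_j}\ge e^8$, so $g(L_j/8)=L_{j-1}^{1/4}\le L_{j-1}/8$. Hence $g^{(d)}(y)\le L_0^{1/4}=N^{1/4}$. Divide (5) by $y$. ∎

### C.2 Proof of Theorem 2

Rescale so that $\sigma_{\min}=1$. If $m>N^{1/8}$, let every state be $\mathcal N(0,1)$. Then $V_N(\mathcal A)\le\sqrt{2\ell}$ and the oracle's value is nonnegative. The claim follows for large $C$, because $\log(2m)/\sqrt\ell\ge\sqrt\ell/8$. From now on assume $m\le N^{1/8}$.

**The instance.** Put $K=\lfloor N/2m\rfloor$, $L=L_{r-1}(N)$ and

$$\delta=\min\{1/20,\ \sigma_{\max}-1\}\cdot\min\{1,\sqrt{L/m}\}.$$

With probability $1/K$ a state is *special*, with reward law $P_1=\mathcal N(0,(1+\delta)^2)$. Otherwise it is *ordinary*, with law $P_0=\mathcal N(0,1)$. Since $1-(1-1/K)^K\ge0.6$,

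$$V_K(\mathcal A^*)\ge(1+0.6\delta)E(K).\tag{6}$$

Lemma 3 applies with $\kappa=3\delta^2$, because

$${\rm KL}(P_0\|P_1)=\log(1+\delta)+\frac{(1+\delta)^{-2}-1}2\le\delta^2,\qquad \mathbb E_0\Big(\frac{dP_1}{dP_0}\Big)^2=\big(1-(2\delta+\delta^2)^2\big)^{-1/2}\le e^{3\delta^2}.$$

**Special states are seldom sampled heavily.** Draw the types of $N$ states in advance, and let the algorithm open them in order. Let $T_i$ be the number of rewards drawn from state $i$, and let $A_i=\{T_i>\sqrt N\}$. Let $\mathcal E$ be the event that $A_i$ holds for some special $i$.

Fix $i$. Treat the algorithm's seed, and the types and reward streams of all other states, as auxiliary randomness. The requests of round $r$ are determined by the first $r-1$ rounds. So $A_i$ is decided by a test on state $i$ with at most $r-1$ batches and at most $T_i$ observations.

Since $\sum_iT_i\le N$ and $\sum_i1_{A_i}\le\sqrt N$ always hold,

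$$\sum_i\mathbb E[T_i\mid i\text{ ordinary}]\le\frac N{1-1/K},\qquad\sum_i\mathbb P(A_i\mid i\text{ ordinary})\le\frac{\sqrt N}{1-1/K}.$$

For large $N$ we have $1/(K-1)\le3m/N$. Lemma 3 then gives

$$\mathbb P(\mathcal E)\le\frac1K\sum_i\mathbb P(A_i\mid i\text{ special})\le\frac{3m}N\Big(\frac{48\delta^2N}L+N^{3/4}\Big)\le0.36+3N^{-1/8}\le0.4 .$$

**Light sampling earns almost nothing.** List the requests in time order. Realize the $t$-th reward as $Z_t$ or $(1+\delta)Z_t$, according to the type of its state. Call $t$ *early* if it is among the first $\lfloor\sqrt N\rfloor$ requests to its state and that state is special. This event is independent of $Z_t$. The expected number of early requests is at most $\sqrt N\cdot N/K\le3N^{5/8}$.

With $h=\sqrt{1.9\ell}$, the largest reward is at most

$$\max\{Z_N^*,h\}+\delta(Z_N^*)_+1_{\mathcal E}+\sum_{t\text{ early}}\big((1+\delta)Z_t-h\big)_+ .$$

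We bound the three expectations in turn.

- The first is $E(N)+O(1/N)$, since $\mathbb E(h-Z_N^*)_+\le(h+1)\Phi(h)^{N-1}$.
- The second is at most $\delta(0.4E(N)+1)$, since $(Z_N^*)_+\le E(N)+|Z_N^*-E(N)|$.
- The third is at most $3N^{5/8}(1+\delta)\,\phi(h/(1+\delta))=O(N^{-1/8})$, since $0.95/1.05^2>3/4$.

Together with (6),

$$V_K(\mathcal A^*)-V_N(\mathcal A)\ge\delta\big(0.2E(N)-1\big)-2\big(E(N)-E(K)\big)-O(N^{-1/8}).$$

The first term is at least $c\delta\sqrt\ell$. Since $K\ge\sqrt N$, Lemma 1(b) gives $E(N)-E(K)\le C\log(2m)/\sqrt\ell$. The last term is also at most $C\log(2m)/\sqrt\ell$. ∎

### C.3 Proof of Corollary 1

Let $L=L_{r-1}(N)\le\ell$ and $\bar m=L(\ell/\log\ell)^2$. Fix a constant $\lambda\ge1$ and take $N$ large.

For $m=\lceil\lambda\bar m\rceil$, the error in Theorem 1 is at most $C\log\ell/\sqrt{\lambda\ell}$, and the positive term is at least $c\log\ell/\sqrt\ell$. So $m_r^*\le\lceil\lambda\bar m\rceil$ if $\lambda$ is large.

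For $m\le\bar m/\lambda$, the subtracted term in Theorem 2 is at least $c\min\{\sqrt\ell,\sqrt\lambda\log\ell/\sqrt\ell\}$, and the added term is at most $4C\log\ell/\sqrt\ell$. So $m_r^*>\bar m/\lambda$ if $\lambda$ is large. ∎

## Appendix D. Upper bound at the same budget

### D.1 Comparison of the regularity conditions

**Lemma 4.** *Condition (3) implies condition 3 of Assumption 2, with the same $\gamma$, with $\theta=\min\{\beta,1-\gamma\}$, and with some $a_0$.*

*Proof.* By (3), $\mu$ is unbounded above and $\mathbb E[\mu^*_{2k}-\mu_k^*]\le C(\log k)^{-\theta}$. Let $t$ be large and $x\ge q(t)$. Put $w=\mathbb P(\mu>x)\le e^{-t}$ and $k=\lfloor1/(2w)\rfloor$. Restrict to the event that exactly one of $\mu_1,\dots,\mu_{2k}$ exceeds $x$ and its index exceeds $k$. This gives

$$\mathbb E[\mu^*_{2k}-\mu_k^*]\ge kw(1-w)^{2k-1}\,{\rm me}(x)\ge{\rm me}(x)/16 .$$

Since $\log k\ge t-\log4$, we get ${\rm me}(x)\le Ct^{-\theta}$.

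Next, for $k=\lfloor e^t\rfloor$ we have $\mathbb E\mu_k^*\le q(t)+k\,\mathbb E(\mu-q(t))_+\le q(t)+{\rm me}(q(t))$. By (3), this gives $q(t)\ge ct^\gamma$. ∎

### D.2 Proof of Theorem 3

Let $N$ be large. Write $K=\lceil\eta N\rceil$, $k=\lceil N/\ell^7\rceil$, $v=v_N(s)$ and $S(x)=\mathbb P(v>x)$. Set

$$y=q(\ell-\ell^{1/4}),\qquad y'=y-2\ell^{-2}E(N),\qquad x_0=y'+\sigma_{\max}E(N).$$

Then $y'\ge c\ell^\gamma$. Since ${\rm me}(x)\le C$ for large $x$, Markov's inequality gives $\mathbb P(\mu>x+2C)\le\mathbb P(\mu>x)/2$ for such $x$. So $\mu$ has an exponentially bounded upper tail, and $x_0=O(\ell)$.

**Step 1: the tail of $v$.** If $v>x_0$, then $\mu>y'$. Conversely, if $\mu\ge y$ and $\sigma\ge\sigma_{\max}-\ell^{-2}$, then $v>x_0$. Markov's inequality and conditions 1 and 2 therefore give

$$S(x_0)=O(\ell^{-\gamma}),\qquad KS(x_0)\ge e^{\ell^{1/4}}\ell^{-2\nu-1}\ge\ell^2.\tag{7}$$

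The function $x+{\rm me}(x)$ is nondecreasing, and $y-y'=O(\ell^{-3/2})=o(a)$. Hence $a':=\sup_{x\ge y'}{\rm me}(x)\le(1+o(1))a$. For $x\ge x_0$ we have $x-\sigma E(N)\ge y'$. Conditioning on $\sigma$ and using independence,

$$\int_x^\infty S=\mathbb E(v-x)_+\le a'S(x)\qquad(x\ge x_0).\tag{8}$$

**Step 2: the pilot round.** A reward can be realized as $F_s^{-1}(\Phi(Z))\le\mu+\sigma_{\max}\max\{Z,\Phi^{-1}(1-\alpha)\}$. So there is $\tau=O(\log\ell)$ such that a pilot reward exceeds $\tau$ with probability at most $\ell^{-7}/2$. Say that a state *passes* if its pilot reward exceeds $\tau$. A state with $v>x_0$ fails with conditional probability at most $\pi:=B/(y'-\tau)=O(\ell^{-\gamma})$.

Let $\tilde v$ be the maximum of $x_0$ and the values $v$ of the passing states. Let $v^\circ$ be the largest value among the kept states. Then $v^\circ\ge\tilde v$, unless more than $k$ states pass or no passing state has $v>x_0$. By Chernoff's bound and (7), this exceptional event has probability at most $e^{-k/6}+e^{-\ell^2/2}\le N^{-4}$. Moreover, $|\tilde v-v^\circ|\le x_0+2\max_{i\le K}|v_N(s_i)|$, which has $L^2$ norm $O(N)$. By Cauchy–Schwarz,

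$$\mathbb Ev^\circ\ge\mathbb E\tilde v-O(1/N).$$

**Step 3: the cost of opening fewer states.** Define $f(\lambda)=\int_{x_0}^\infty(1-e^{-\lambda S(x)})\,dx$. Integrating tail probabilities and using $e^{-u/(1-u)}\le1-u\le e^{-u}$,

$$\mathbb E\tilde v\ge x_0+f\big((1-\pi)K\big),\qquad\mathbb E\max_{i\le N}v_N(s_i)\le x_0+f\Big(\frac N{1-S(x_0)}\Big).$$

Let $W\ge x_0$ have distribution function $e^{-\lambda S(x)}$ on $[x_0,\infty)$. Then $\mathbb P(S(W)>u)\le e^{-\lambda u}$ for $u>0$. By Fubini's theorem and (8),

$$f'(\lambda)=\int_{x_0}^\infty Se^{-\lambda S}=\mathbb E\int_W^\infty S\le a'\,\mathbb ES(W)\le a'/\lambda .$$

Integrating over $\lambda$,

$$\mathbb E\max_{i\le N}v_N(s_i)-\mathbb E\tilde v\le a'\log\frac N{K(1-\pi)(1-S(x_0))}\le a'\log\frac1\eta+O(\ell^{-\theta-\gamma}).$$

**Step 4: selection and resampling.** Proposition 1 and Lemma 2 with $p=\ell$ give $\mathbb Ev_N(\hat s)\ge\mathbb Ev^\circ-C/\ell$. The last round has $n=(1-\eta)N(1-O(\ell^{-2}))$ samples, and $\log n\sim\ell$. By Lemma 1,

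$$V_n(\hat s)\ge v_N(\hat s)-\sigma_{\max}\big(E(N)-E(n)\big)-\rho_n\ge v_N(\hat s)-(1+o(1))\,b\log\frac1{1-\eta}-O(1/\ell).$$

Finally, $V_N(\mathcal P_\eta)\ge\mathbb EV_n(\hat s)$ and $V_N(\mathcal A^*)\le\mathbb E\max_{i\le N}v_N(s_i)+\rho_N$. Adding the losses of Steps 2–4 proves the theorem. ∎

## Appendix E. Proof of Theorem 4

**Upper bound.** For large $t$, ${\rm me}(q(t))=\int_0^\infty q'(t+u)e^{-u}du\le(a_0+o(1))t^{-\theta}$, and $q(t)\sim a_0t^{1-\theta}/(1-\theta)$. So Assumptions 1 and 2 hold with $\gamma=1-\theta$. The remainder in Theorem 3 is then $O(1/\ell)=o(H_N)$.

**Lower bound.** We may assume that the algorithm spends its whole budget. Let the $i$-th state opened have mean $X_i$ and first reward $X_i+Y_i^0$. Call every other request a *repeat*, and let the $j$-th repeat in time order have noise $Y_j$. All these variables are independent, and the noises are $\mathcal N(0,\sigma_{\max}^2)$. The oracle's value is $\mathbb E[X_N^*+Y_N^*]$.

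Write $X_i=q(\xi_i)$ and $Y_j=q_Y(\xi_j')$ with independent standard exponentials $\xi_i,\xi_j'$. The Mills ratio asymptotics give $q_Y'(t)\sim\sigma_{\max}/\sqrt{2t}$. Thus $b$ plays the same role for $Y$ as $a$ does for $X$. Note that $\min\{a/b,b/a\}\ge c\ell^{-1/2}$.

**Step 1: every algorithm forgoes states or repeats.** Fix integers $k,n\ge N/\ell$ with $k+n=N$. Let $D$ be the event that at most $k$ states are opened, or equivalently that at least $n$ repeats are requested. Every repeat has reward at most $X_k^*+Y_N^*$ on $D$, and at most $X_N^*+Y_n^*$ on $D^c$. Both bounds are at least $X_k^*+Y_n^*$. With

$$\Delta=\Big(\max_{i\le N}(X_i+Y_i^0)-X_k^*-Y_n^*\Big)_+,$$

the largest reward is therefore at most

$$X_N^*+Y_N^*-(X_N^*-X_k^*)1_D-(Y_N^*-Y_n^*)1_{D^c}+\Delta .$$

Whether state $k+1$ is ever opened does not depend on $(X_i)_{i>k}$. Whether repeat $n$ is ever requested does not depend on $(Y_j)_{j>n}$. We can thus integrate out the first family in the first subtracted term, and the second family in the second. With $\Psi_X=\mathbb E[X_N^*-X_k^*\mid X_k^*]$ and $\Psi_Y=\mathbb E[Y_N^*-Y_n^*\mid Y_n^*]$, this gives

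$${\rm Reg}_N(\mathcal A)\ge\mathbb E[\Psi_X1_D+\Psi_Y1_{D^c}]-\mathbb E\Delta\ge\mathbb E\min\{\Psi_X,\Psi_Y\}-\mathbb E\Delta.\tag{9}$$

The last expression does not depend on the algorithm.

**Step 2: first rewards are negligible.** Let $t_1=\ell-\ell^{1/4}$, $t_2=0.6\ell$, $x_j=q(t_j)$ and $y_j=q_Y(t_j)$. With $X=X_1$ and $Y=Y_1^0$,

$$\mathbb E\Delta\le\mathbb E(x_1-X_k^*)_++\mathbb E(y_1-Y_n^*)_++N\,\mathbb E(X+Y-x_1-y_1)_+ .$$

The first term is at most $(1-e^{-t_1})^{k-1}\mathbb E(x_1-X)_+=o(1/\ell)$, and the second is bounded in the same way. For the third, distinguish whether $X\le x_2$, $Y\le y_2$, or neither:

$$\begin{aligned}(X+Y-x_1-y_1)_+\le{}&\big(Y-y_1-(x_1-x_2)\big)_++\big(X-x_1-(y_1-y_2)\big)_+\\&+(X-x_2+Y-y_2)\,1\{X>x_2,\,Y>y_2\}.\end{aligned}$$

On $[t_2,\infty)$ we have $q'\le Ca$ and $q_Y'\le Cb$. Hence $\mathbb E(X-x_1-d)_+\le Ca\,e^{-t_1-d/(Ca)}$ for $d\ge0$, and the analogous bound holds for $Y$. Also $x_1-x_2\ge ca\ell$ and $y_1-y_2\ge cb\ell$. So the first two terms on the right have expectation $O(e^{-t_1-c\sqrt\ell})$. The last has expectation $O(e^{-2t_2})=O(N^{-1.2})$. Multiplying by $N$, we conclude that $\mathbb E\Delta=o(1/\ell)=o(H_N)$.

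**Step 3: the two conditional losses.** Let $\zeta=ke^{-\xi_k^*}$ and $\zeta'=ne^{-(\xi')_n^*}$. These are independent, and each converges in law to a standard exponential. In particular $\xi_k^*/\ell\to1$ in probability. With probability tending to one,

$$\Psi_X=\int_{\xi_k^*}^\infty\big(1-(1-e^{-t})^n\big)q'(t)\,dt\ge\int_{\xi_k^*}^{\xi_k^*+\sqrt\ell}\frac{ne^{-t}}{1+ne^{-t}}\,q'(t)\,dt .$$

On the last interval $q'=(1+o_P(1))a$ uniformly. The fraction integrates to $\log(1+\zeta n/k)-\log(1+\zeta e^{-\sqrt\ell}n/k)$. Since $n/k\le\ell$, the second logarithm is negligible relative to the first. The same argument applies to $Y$, so

$$\Psi_X\ge(1-o_P(1))\,a\log\Big(1+\frac{\zeta n}k\Big),\qquad\Psi_Y\ge(1-o_P(1))\,b\log\Big(1+\frac{\zeta'k}n\Big).\tag{10}$$

**Step 4: the choice of $k$.** Each choice below has $k,n\ge N/\ell$ for large $N$.

If $\theta<1/2$, then $a/b\to\infty$ and $H_N\sim b\log(a/b)$. Take $n/k\sim(b/a)\log^2(a/b)$. By (10), $\Psi_X/H_N\to\infty$ in probability and $\Psi_Y\ge(1-o_P(1))H_N$. Both variables are nonnegative, so $\mathbb E\min\{\Psi_X,\Psi_Y\}\ge(1-o(1))H_N$.

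If $\theta>1/2$, exchange the roles of $(X,a,k)$ and $(Y,b,n)$.

If $\theta=1/2$, then $a/b$ is constant. Choose the constant $w>0$ for which $a\log(1+w)=b\log(1+1/w)$, call this common value $h$, and take $n/k\to w$. Since $H_N=\min_{u>0}[a\log(1+u)+b\log(1+1/u)]$, we have $h\ge H_N/2$. Concavity gives $\log(1+\zeta u)\ge\min\{1,\zeta\}\log(1+u)$. By (10) and bounded convergence,

$$\liminf_{N\to\infty}\frac{\mathbb E\min\{\Psi_X,\Psi_Y\}}h\ge\lim_{N\to\infty}\mathbb E\min\{1,\zeta,\zeta'\}=\frac{1-e^{-2}}2>\frac25 .$$

In each case, (9) and Step 2 give the stated lower bound. ∎
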